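# Extreme eigenvalues of a large sample covariance matrix given an atypical trace in a generalized spiked population model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spiked eigenvalues and the trace of a large sample covariance matrix are asymptotically independent. This paper determines how far into the tails of the trace the independence persists, and what replaces it. The answer depends on the odd moments of the data, which are absent from the known limit theorems. For skewed data, conditioning the trace to be too large, or too small, by an amount of order $\sqrt n$ adds an explicit rank-one term to the population covariance matrix and can create a new outlier. If the first nonzero odd moment has order $2r+1$, this happens at scale $n^{1-1/(2r)}$. We also prove a conditional central limit theorem for the spiked eigenvalues. It shows that independence lasts up to scale $\sqrt n$ in the block diagonal model, but only up to scale $n^{1/4}$ for skewed equicorrelated data.

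## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^p$ with covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of
$$S_n=\frac1n\sum_{i=1}^nX_iX_i^{\mathsf T},$$
where $p$ grows in proportion to $n$.

The largest eigenvalues and the trace are each well understood. In the spiked model of Johnstone (2001), a population spike produces a sample outlier once it passes a threshold (Baik, Ben Arous and Péché, 2005). Bai and Yao (2012) allowed a general population bulk. The trace is the simplest linear spectral statistic, and such statistics have Gaussian fluctuations of order one (Bai and Silverstein, 2004).

Li, Han and Yao (2019) proved that the outliers and the trace are asymptotically independent when the spikes occupy a diagonal block of $\Sigma$ of fixed size. Zhang, Zheng, Pan and Zhong (2022) removed the block structure and covered general linear spectral statistics. These are weak limit theorems, so they concern only bounded values of $\operatorname{tr}S_n-\operatorname{tr}\Sigma$. We ask how unusual the trace must be before it carries information about the extreme eigenvalues, and what that information is.

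Li, Han and Yao also found a residual correlation of order $n^{-1/2}$. Linear regression then suggests that a deviation $D_n$ of the trace is irrelevant when $D_n=o(\sqrt n)$, and that at scale $\sqrt n$ it moves an outlier by only $O(n^{-1/2})$. We prove that both predictions hold when the third moment vanishes, and that both can fail otherwise. For skewed white noise, for example, lowering the sum of the eigenvalues by a fraction of order $n^{-1/2}$ can *raise* the largest eigenvalue by an amount of order one.

Related effects are known in other settings. Constraints on nonlinear statistics can detach one particle from a Coulomb gas or an i.i.d. sample (Nadal, Majumdar and Vergassola, 2010; Szavits-Nossan, Evans and Majumdar, 2014). Rank-one tilts are used to create outliers in large deviation theory (Guionnet and Husson, 2020; Maillard, 2020). Here the tilt has full rank, and the rank-one term comes from the asymmetry of the entries. For Wigner matrices with a constant mean, Baik, Lee and Wu (2018) found the third moment in the limiting covariance between the outlier and linear statistics. For covariance matrices that limit is zero, and we find the third moment in the tails.

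Two difficulties arise in the proofs. First, tilting by the trace makes the independent components of an observation interact, unless $\Sigma$ is diagonal. We control this with the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Second, the total variation equivalence of conditioning and tilting (Diaconis and Freedman, 1988) covers only $o(n)$ observations, while an eigenvalue depends on all of them. We use Fourier inversion, as in Holst (1981), and bound the high frequencies through the Efron–Stein energy. This is a discrete analogue of treating a delta function as an element of a negative Sobolev space in Malliavin calculus.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The diagonal part of a matrix $A$ is $\operatorname{diag}A$, and $\mathbf 1$ is a vector of ones. Positive constants $c,C$ do not depend on $n$.

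Section 2 gives the model and the known results that we use. Section 3 states the main results, Section 4 applies them to the Johnson–Graybill ratio, and Section 5 contains the proofs.

## 2 Spiked population model and preliminaries

Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_p$. We assume the following throughout.

- **(i)** $p/n\to y\in(0,\infty)$.
- **(ii)** The $\alpha_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. Put $\beta=\max\operatorname{supp}H$. For a fixed $m\ge0$, the spikes $\alpha_1,\dots,\alpha_m$ converge to limits larger than $\beta$, and $\alpha_{m+1}\to\beta$.
- **(iii)** $X_i=\Sigma^{1/2}Y_i$, where $\mathbf Y=(Y_1,\dots,Y_n)$ has i.i.d. entries with a fixed law $\mu$. Its moments $\nu_l$ satisfy $\nu_1=0$, $\nu_2=1$ and $\nu_4>1$. There is a constant $K$ such that, for all $|a|\le1/K$ and $h\in\mathbb R$, the probability measure $\mu_{a,h}(dt)\propto e^{at^2+ht}\mu(dt)$ exists and has variance at most $K$.

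The eigenvectors are arbitrary. The last condition in (iii) is stronger than the fourth moment condition of the weak limit theorems. It holds for bounded laws, Gaussian laws, convolutions of the two, and strongly log-concave laws.

For $\alpha>\beta$ put
$$\psi(\alpha)=\alpha+y\alpha\int\frac{t\,dH(t)}{\alpha-t},\qquad \psi_n(\alpha)=\alpha+\frac\alpha n\sum_{j>m}\frac{\alpha_j}{\alpha-\alpha_j}.$$
Let $\alpha_c=\inf\{\alpha>\beta:\psi'(\alpha)>0\}$. A spike is *distant* if its limit exceeds $\alpha_c$. The right edge of the limiting sample spectrum is $\lambda_+=\psi(\alpha_c+)$. Define $\bar\psi(\alpha)=\psi(\alpha)$ for $\alpha>\alpha_c$, and $\bar\psi(\alpha)=\lambda_+$ otherwise.

Let $\underline s$ be the limiting Stieltjes transform of $n^{-1}\mathbf Y^{\mathsf T}\Sigma\mathbf Y$. On $(\lambda_+,\infty)$, the function $-1/\underline s$ is the inverse of $\psi|_{(\alpha_c,\infty)}$.

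For results on fluctuations we also assume:

- **(iv)** The $m$ spikes are distant and have distinct limits.

**Lemma 2.1** (known results).

(a) (Bai and Silverstein, 1999; Bai and Yao, 2012.) *For fixed $k$, $\lambda_k-\bar\psi(\alpha_k)\to0$ in probability.*

(b) (Knowles and Yin, 2017, Section 3.) *Let $\mathbf X=n^{-1/2}\Sigma^{1/2}\mathbf Y$, $G=(\mathbf X\mathbf X^{\mathsf T}-z)^{-1}$ and $\underline G=(\mathbf X^{\mathsf T}\mathbf X-z)^{-1}$, with $z\notin\mathbb R$ fixed. For bounded deterministic $a\in\mathbb R^p$ and a deterministic unit vector $e\in\mathbb R^n$, in probability,*
$$a^{\mathsf T}Ga+z^{-1}a^{\mathsf T}(I+\underline s(z)\Sigma)^{-1}a\to0,\qquad a^{\mathsf T}G\mathbf Xe\to0,\qquad e^{\mathsf T}\underline Ge\to\underline s(z).$$

(c) (Zhang et al., 2022, Theorem 2.2 and Remark 2.) *Under (iv), for $k\le m$, $\sqrt n(\lambda_k-\psi_n(\alpha_k))/\sigma_k\Rightarrow N(0,1)$, where*
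$$\sigma_k^2=2\alpha_k^2\psi'(\alpha_k)+(\nu_4-3)\alpha_k^2\psi'(\alpha_k)^2\sum_ju_{kj}^4.$$
*This also holds for $X_i=\Gamma Y_i$ with any square matrix $\Gamma$ such that $\Gamma\Gamma^{\mathsf T}=\Sigma$. In that case $u_k$ is the $k$-th right singular vector of $\Gamma$.*

## 3 Main results

Let $|D_n|\to\infty$. We condition on the event
$$A_n=\begin{cases}\{\operatorname{tr}S_n-\operatorname{tr}\Sigma\ge D_n\},&D_n>0,\\ \{\operatorname{tr}S_n-\operatorname{tr}\Sigma\le D_n\},&D_n<0.\end{cases}$$
Put
$$W=2\Sigma+(\nu_4-3)\operatorname{diag}\Sigma,\qquad \tau^2=\frac1n\operatorname{tr}(\Sigma W)=\operatorname{Var}(\operatorname{tr}S_n),\qquad \theta=\frac{D_n}{n\tau^2}.$$
Since $\nu_4>1$, the variance $\tau^2$ is bounded away from zero and infinity.

Fix an integer $r\ge1$ such that all odd moments of order less than $2r+1$ vanish. The choice $r=1$ is always allowed. Define
$$\xi=\frac{\nu_{2r+1}}{r!}\,\theta^r\,(\Sigma_{11}^r,\dots,\Sigma_{pp}^r)^{\mathsf T},\qquad \tilde\Sigma=\Sigma^{1/2}(I+\xi\xi^{\mathsf T})\Sigma^{1/2},\tag{3.1}$$
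where $\Sigma_{jj}^r$ is the $r$-th power of the entry $\Sigma_{jj}$. Let $\tilde\alpha_1\ge\dots\ge\tilde\alpha_p$ be the eigenvalues of $\tilde\Sigma$.

**Theorem 3.1.** *Assume (i)–(iii) and $D_n=O(n^{1-1/(2r)})$. For fixed $k$ and $\delta>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\big(|\lambda_k-\bar\psi(\tilde\alpha_k)|>\delta\mid A_n\big)\le e^{-cn/\log n}.$$
*Moreover, given $A_n$, $\operatorname{tr}S_n-\operatorname{tr}\Sigma=D_n+O_{\mathbb P}(\log n)$.*

Thus the extreme eigenvalues are located as if the population covariance matrix were $\tilde\Sigma$, and this matrix does not depend on the sign of $D_n$.

Suppose that $\nu_{2r+1}\ne0$. The locations are unchanged when $D_n=o(n^{1-1/(2r)})$. When $D_n=xn^{1-1/(2r)}$, we have $\tilde\alpha_1\ge\xi^{\mathsf T}\Sigma\xi\ge cx^{2r}$, so $\lambda_1$ exceeds any given level once $|x|$ is large. The critical scales are therefore $n^{1/2},n^{3/4},n^{5/6},\dots$, according to the first nonzero odd moment. For symmetric $\mu$, no deviation of order $n^{1-\delta}$ with $\delta>0$ changes the locations.

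The next theorem describes the fluctuations. For $k\le m$ put
$$c_k=\alpha_k\psi'(\alpha_k)\,u_k^{\mathsf T}Wu_k+\frac{\alpha_k^2}n\sum_{j>m}\frac{\alpha_j\,u_j^{\mathsf T}Wu_j}{(\alpha_k-\alpha_j)^2}.$$

**Theorem 3.2.** *Assume (i)–(iv), and take $r=1$ in (3.1). Suppose that $D_n=o(\sqrt n)$, or that $\nu_3=0$ and $D_n=O(\sqrt n)$. Then, given $A_n$, for each $k\le m$,*
$$\frac{\sqrt n}{\sigma_k}\big(\lambda_k-\psi_n(\tilde\alpha_k)-\theta c_k\big)\Rightarrow N(0,1).$$

**Corollary 3.1.** *In the setting of Theorem 3.2, let $d=(\Sigma_{11},\dots,\Sigma_{pp})^{\mathsf T}$. Conditioning shifts the center of $\sqrt n(\lambda_k-\psi_n(\alpha_k))$ by*
$$\frac{c_k}{\tau^2}\frac{D_n}{\sqrt n}+(1+o(1))\,\frac{\alpha_k\psi'(\alpha_k)\nu_3^2}{\tau^4}\,\frac{\langle u_k,d\rangle^2}{n}\,\frac{D_n^2}{\sqrt n}.\tag{3.2}$$
*In particular, $\lambda_1$ keeps its unconditional limit law if and only if*
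$$D_n=o(\sqrt n)\quad\text{and}\quad \nu_3\langle u_1,d\rangle D_n=o(n^{3/4}).$$

**Remark 3.1.** In the block model of Li, Han and Yao, $\langle u_k,d\rangle=O(1)$. Each spike therefore keeps its limit law for all $D_n=o(\sqrt n)$. If instead $|\langle u_k,d\rangle|\asymp\sqrt n$ and $\nu_3\neq0$, independence ends at $n^{1/4}$, and the shift is upward for both signs of $D_n$.

For diagonal $\Sigma$ we have $c_k=(\nu_4-1)\alpha_k^2+o(1)$. The first term of (3.2) is then the linear regression suggested by the covariance in their Theorem 3.2. The second term is even in $D_n$, so that covariance cannot detect it.

**Remark 3.2.** When $|\xi|$ does not tend to zero, we determine the locations of the outliers but not their fluctuations.

## 4 Application

Tests of the type introduced by Johnson and Graybill (1972) use the ratio $R_n=\lambda_1/(p^{-1}\operatorname{tr}S_n)$. For Gaussian white noise, $R_n$ is exactly independent of the trace, so selecting a sample by its total variance does not affect the test. We now quantify the effect of such a selection in other models.

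Here $H=\delta_1$, so $\psi(\alpha)=\alpha+y\alpha/(\alpha-1)$ and $\alpha_c=1+\sqrt y$. Consider two matrices with the same spectrum:
$$\Sigma^{\rm eq}=I+(\alpha-1)\mathbf 1\mathbf 1^{\mathsf T}/p,\qquad \Sigma^{\rm bl}=\operatorname{diag}(\alpha,1,\dots,1).$$

**Corollary 4.1.** *Fix $x\ne0$. The following hold given $A_n$.*

(a) *Let $\Sigma=\Sigma^{\rm eq}$, $\alpha\ge1$ and $D_n=xn^{1-1/(2r)}$. Then $R_n\to\bar\psi(\alpha(1+\gamma))$ in probability, where*
$$\gamma=y\Big(\frac{\nu_{2r+1}}{r!}\Big)^2\Big(\frac{x}{y(\nu_4-1)}\Big)^{2r}.$$

(b) *Let $\Sigma=\Sigma^{\rm eq}$, $\alpha>1+\sqrt y$ and $D_n=xn^{1/4}$. Then*
$$\sqrt n(R_n-\psi_n(\alpha))\Rightarrow N\Big(\frac{\alpha\psi'(\alpha)\nu_3^2x^2}{y(\nu_4-1)^2},\ 2\alpha^2\psi'(\alpha)\Big).$$

(c) *Let $\Sigma=\Sigma^{\rm bl}$ and $\alpha>1+\sqrt y$. If $D_n=o(\sqrt n)$, then $\sqrt n(R_n-\psi_n(\alpha))\Rightarrow N(0,\sigma_1^2)$. If $\nu_3=0$ and $D_n=x\sqrt n$, the limiting mean becomes $x\alpha(\alpha-1)\psi'(\alpha)/y$.*

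*Proof.* In all cases $\tau^2\to y(\nu_4-1)$ and $p^{-1}\operatorname{tr}S_n=1+D_n/p+O_{\mathbb P}(n^{-1}\log n)$. In (a), $\xi$ is a multiple of $\mathbf 1$ and $|\xi|^2\to\gamma$, so Theorem 3.1 applies with $\tilde\alpha_1\to\alpha(1+\gamma)$. In (b), use (3.2) with $\langle u_1,d\rangle^2/n\to y$. In (c), $\langle u_1,d\rangle=\alpha$. When $D_n=x\sqrt n$, the numerator of $R_n$ contributes $x\alpha^2/y$ and the denominator contributes $-x\psi(\alpha)/y$. Finally, $\alpha^2-\psi(\alpha)=\alpha(\alpha-1)\psi'(\alpha)$. ∎

By part (a), conditioning can lift a hidden spike above the detection threshold. It can also create a signal from pure noise. For $\Sigma=I$, $\nu_3\ne0$ and $D_n=x\sqrt n$, an outlier appears exactly when
$$|x|>\frac{(\nu_4-1)\,y^{3/4}}{|\nu_3|}.$$
Beyond this point, any test that rejects for $R_n$ above a critical value tending to $(1+\sqrt y)^2$ has conditional size tending to one.

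## 5 Proofs

### 5.1 The tilted law of one observation

Call $Z$ *$v$-subgaussian* if $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{vs^2/2}$ for all real $s$. A vector is $v$-subgaussian if all its unit projections are. We use three standard inequalities.

- **(C1)** Let $\rho\propto e^{-U}$ with $\nabla^2U\succeq I/v$. Every 1-Lipschitz function is $v$-subgaussian under $\rho$. Also, the Wasserstein distance satisfies $\mathcal W_2(\rho',\rho)\le v\|\nabla\log(d\rho'/d\rho)\|_{L^2(\rho')}$ (Bakry, Gentil and Ledoux, 2014; Otto and Villani, 2000).
- **(C2)** A convex 1-Lipschitz function of $N\ge2$ independent $K$-subgaussian variables is $CK\log N$-subgaussian (Klochkov and Zhivotovskiy, 2020).
- **(C3)** A $p\times n$ matrix with independent centered entries satisfies $\mathbb E\|Z\|\le C\sqrt{n+p}\,\max_{j,i}\|Z_{ji}\|_{L^4}$ (Latała, 2005).

For a symmetric matrix $J$, let
$$\pi_J(dY)\propto e^{Y^{\mathsf T}JY}\mu^{\otimes p}(dY),$$
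with mean $\zeta_J$ and second moment matrix $M_J$. Put $\xi_J=(\nu_{2r+1}/r!)(J_{jj}^r)_{j\le p}$.

In this subsection $\|J\|\le\varepsilon$, where $0<\varepsilon=O(n^{-1/(2r)})$, and $n$ is large. All bounds are uniform in $J$, and $Y_j$ denotes a coordinate of a single vector $Y\sim\pi_J$.

Let $\Phi(a,h)=\log\int e^{at^2+ht}\,d\mu$. By (iii), $0\le\partial_h^2\Phi\le K$. Hence $\mu_{a,h}$ is $K$-subgaussian with mean $O(1+|h|)$. Each partial derivative of $\Phi$ is a joint cumulant of $t$ and $t^2$ under $\mu_{a,h}$, so it is bounded by a polynomial in $|h|$, uniformly in $|a|<1/K$. This controls all Taylor remainders below.

**Lemma 5.1.**

(a) *$Y$ is $C$-subgaussian and $|\zeta_J-\xi_J|\to0$. In particular $|\zeta_J|\le C$.*

(b) *Let $\mathbf Y$ have $n$ independent columns, each with law $\pi_J$ or $\pi_0$. Every convex function of $\mathbf Y$ that is 1-Lipschitz for $\|\cdot\|_F$ is $C\log n$-subgaussian.*

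(c) *$Y$ can be coupled with $Y'\sim\pi_0$ so that $\sup_{|w|=1}\mathbb E\langle w,Y-Y'-\zeta_J\rangle^2\to0$. For matrices formed from $n$ independent copies of this pair,*
$$\|\mathbf Y-\mathbf Y'-\zeta_J\mathbf 1^{\mathsf T}\|=o_{\mathbb P}(\sqrt n).$$

*Proof.* Put $B=2J+4\varepsilon I$, so that $2\varepsilon I\preceq B\preceq6\varepsilon I$. With an independent $Z\sim N(0,I)$, define
$$h=BY+B^{1/2}Z.\tag{5.1}$$
The joint law of $(Y,h)$ is proportional to
$$\exp\big(-\tfrac12h^{\mathsf T}B^{-1}h+h^{\mathsf T}Y-2\varepsilon|Y|^2\big)\,\mu^{\otimes p}(dY)\,dh.$$
Given $h$, the $Y_j$ are therefore independent with laws $\mu_{-2\varepsilon,h_j}$. Their means are $\phi'(h_j)$, where $\phi=\Phi(-2\varepsilon,\cdot)$. The law of $h$ is proportional to $e^{-U}$, with
$$U(h)=\tfrac12h^{\mathsf T}B^{-1}h-\sum_j\phi(h_j),\qquad \nabla^2U\succeq I/(7\varepsilon).$$
By (C1), the vectors $h$ and $\phi'(h)=(\phi'(h_j))_j$ are $C\varepsilon$-subgaussian.

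(a) Conditioning on $h$ shows that $Y$ is $C$-subgaussian. To find its mean, let $P_l(a,h)$ be the coefficient of $t^l$ in $e^{at^2+ht}$. Give $a$ weight two and $h$ weight one. Then $P_l$ is homogeneous of weight $l$ and has parity $(-1)^l$ in $h$. As Taylor series,
$$\partial_h\Phi=\frac{\sum_l\nu_{l+1}P_l}{\sum_l\nu_lP_l}.$$
Up to weight $2r$, the denominator is even in $h$, and the numerator is odd except for the term $\nu_{2r+1}P_{2r}$. Hence the even part $\chi(t)=\{\phi'(t)+\phi'(-t)\}/2$ satisfies
$$\chi(t)=\nu_{2r+1}P_{2r}(-2\varepsilon,t)+O\big((\sqrt\varepsilon+|t|)^{2r+1}(1+|t|)^C\big).\tag{5.2}$$

Suppose first that $|\zeta_J|\le\varepsilon^{-1/2}$. Since $\mathbb Eh=B\zeta_J$, we have $\|h_j\|_{L^q}\le C_q\sqrt\varepsilon$ for every $q$. Thus $\|\chi(h_j)\|_{L^2}\le C\varepsilon^r$.

The gradient of $U(h)-U(-h)$ is $-2\chi(h)$. By (C1), the laws of $h$ and $-h$ are within Wasserstein distance $C\varepsilon^{r+1}\sqrt n$. The map $\phi'-\chi$ is odd and $K$-Lipschitz, so
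$$|\zeta_J-\mathbb E\chi(h)|=|\mathbb E(\phi'-\chi)(h)|\le C\varepsilon^{r+1}\sqrt n.\tag{5.3}$$
We have shown that $|\zeta_J|\le\varepsilon^{-1/2}$ implies $|\zeta_J|\le C\varepsilon^r\sqrt n\le C'$. Apply this to $sJ$ for $0\le s\le1$, keeping $\varepsilon$ fixed. Since $\zeta_{sJ}$ is continuous in $s$ and $\zeta_0=0$, the bound $|\zeta_J|\le C'$ always holds.

Now (5.1) gives $h_j=(B^{1/2}Z)_j+O_{L^q}(\varepsilon)$. The mean of $P_{2r}(-2\varepsilon,(B^{1/2}Z)_j)$ is the coefficient of $t^{2r}$ in $e^{(B_{jj}/2-2\varepsilon)t^2}$, which is $J_{jj}^r/r!$. By (5.2) and (5.3),
$$|\zeta_J-\xi_J|\le C\varepsilon^{r+1/2}\sqrt n\to0.$$

(b) Apply the decomposition to each column, and let $\mathbf h$ collect the fields. Given $\mathbf h$, the function $f$ is $C\log n$-subgaussian by (C2). Moreover,
$$\|\nabla_{\mathbf h}\mathbb E(f\mid\mathbf h)\|_F=\|\operatorname{Cov}(f,\mathbf Y\mid\mathbf h)\|_F\le\{K\operatorname{Var}(f\mid\mathbf h)\}^{1/2}\le C\sqrt{\log n}.$$
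Apply (C1) to $\mathbb E(f\mid\mathbf h)$ and combine the two bounds.

(c) Given $h$, couple each $Y_j$ maximally with $Y_j'\sim\mu$, independently over $j$. Then $Y'\sim\pi_0$. Write
$$Y-Y'-\zeta_J=\{\phi'(h)-\zeta_J\}+\{Y-Y'-\phi'(h)\}.$$
The first term is centered and $C\varepsilon$-subgaussian. By the usual net argument, $n$ independent copies of it form a matrix of norm $O_{\mathbb P}(\sqrt{n\varepsilon})$.

Given $h$, the second term has independent centered entries with bounded variances. If $|h_j|\le\varepsilon^{1/4}$, its $j$-th entry has conditional fourth moment $o(1)$, because $\mu_{-2\varepsilon,h_j}\to\mu$ in total variation with bounded eighth moments. All $np$ fields satisfy this bound, except with probability at most $2np\exp(-c\varepsilon^{-1/2})\to0$. This gives the first claim, and (C3) gives the second. ∎

**Lemma 5.2.** *Put $W_J=2J+(\nu_4-3)\operatorname{diag}J$.*

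(a) *$\|M_J-I-W_J\|_*\le Cn\varepsilon^2$.*

(b) *If $r=1$, so that $\varepsilon=O(n^{-1/2})$, then*
$$\|M_J-I-W_J-\xi_J\xi_J^{\mathsf T}\|\le C\varepsilon\eta,\qquad \eta=|\nu_3|\varepsilon\sqrt n+\varepsilon.$$

(c) *If $r=1$, then $\|Y^{\mathsf T}AY-\operatorname{tr}(AM_J)\|_{L^q}\le C_q\|A\|_F$ for all $A$ and $q<\infty$.*

*Proof.* Write $M=M_J$, $\zeta=\zeta_J$, $a=(J_{jj})_j$, $J^\circ=J-\operatorname{diag}J$ and $\ell=2J^\circ Y$. By Lemma 5.1(a), $\ell_j=O_{L^q}(\varepsilon)$.

Given the other coordinates, $Y_j$ has law $\mu_{a_j,\ell_j}$. Denote this conditional expectation by $\mathbb E_j$. Taylor expansion gives, with constants $b_1,b_2$ depending only on $\mu$,
$$\begin{aligned}
\mathbb E_jY_j&=\nu_3a_j+\ell_j+\rho_j,\qquad \rho_j=b_1a_j^2+b_2a_j\ell_j+\tfrac12\nu_3\ell_j^2+O_{L^q}(\varepsilon^3),\\
\mathbb E_jY_j^2&=1+(\nu_4-1)a_j+\nu_3\ell_j+O_{L^q}(\varepsilon^2).
\end{aligned}\tag{5.4}$$
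The matrix $\mathbb E[(\nu_3a+\ell+\rho)Y^{\mathsf T}]$ agrees with $M$ off the diagonal. Its diagonal entries are $\mathbb E(\mathbb E_jY_j)^2=O(\varepsilon^2)$. Therefore
$$M-I-W_J=\nu_3a\zeta^{\mathsf T}+2J^\circ(M-I)+\mathbb E[\rho Y^{\mathsf T}]+N,\tag{5.5}$$
where $N$ is diagonal with $N_{jj}=2\nu_3(J^\circ\zeta)_j+O(\varepsilon^2)$.

(a) By (5.4), $|a|+|\zeta|\le C\varepsilon\sqrt n$ and $\mathbb E|\rho||Y|\le Cn\varepsilon^2$. So the right side of (5.5) has nuclear norm at most $Cn\varepsilon^2+4\varepsilon\|M-I\|_*$. This first gives $\|M-I\|_*\le Cn\varepsilon$, and then the claim.

(b) Here $\xi_J=\nu_3a$ and $\eta=O(1)$. By (5.4), $|\zeta-\xi_J|\le C\varepsilon$, so $|\zeta|\le C\eta$. Since $\|M\|\le C$, every random vector $V$ satisfies $\|\mathbb E[VY^{\mathsf T}]\|\le C(\mathbb E|V|^2)^{1/2}$.

The first two terms of $\rho$ contribute $b_1(a_j^2)_j\zeta^{\mathsf T}$ and $2b_2(\operatorname{diag}J)J^\circ M$ to $\mathbb E[\rho Y^{\mathsf T}]$. Using the preceding inequality for the other two terms, we get
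$$\|\mathbb E[\rho Y^{\mathsf T}]\|\le C\big(\varepsilon^2\sqrt n\,\eta+\varepsilon^2+|\nu_3|\varepsilon^2\sqrt n+\varepsilon^3\sqrt n\big)\le C\varepsilon\eta.$$
Also $\|N\|+\|\xi_J(\zeta-\xi_J)^{\mathsf T}\|\le C\varepsilon\eta$. Now (5.5) gives $\|M-I\|\le C\eta$, and then the claim.

(c) By (a), for bounded $s$,
$$\frac d{ds}\log\int e^{s(Y^{\mathsf T}JY-\operatorname{tr}J)}d\pi_0=\operatorname{tr}\{J(M_{sJ}-I)\}=O(1).$$
Hence $d\pi_J/d\pi_0$ is bounded in every $L^q(\pi_0)$. The claim follows from the Hanson–Wright inequality under $\pi_0$ and the Cauchy–Schwarz inequality. ∎

From now on $Y_i$ again denotes the $i$-th column of $\mathbf Y$. Let $\mathbb P_\vartheta$ be the law under which the columns are i.i.d. $\pi_{\vartheta\Sigma}$, and put $T=\operatorname{tr}S_n-\operatorname{tr}\Sigma-D_n$. By construction and Lemma 5.2(a),
$$\frac{d\mathbb P}{d\mathbb P_\vartheta}\propto e^{-n\vartheta T},\qquad \mathbb E_\vartheta T=n\tau^2\vartheta-D_n+O(n\vartheta^2).\tag{5.6}$$

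### 5.2 Proof of Theorem 3.1

**Step 1: The model with a shifted mean.** Let $\mathbf Y'$ have i.i.d. entries with law $\mu$. Put $\mathbf X=n^{-1/2}\Sigma^{1/2}\mathbf Y'$, $a=\Sigma^{1/2}\xi$ and $e=\mathbf 1/\sqrt n$. Let $S'=\mathbf X\mathbf X^{\mathsf T}$ and $\tilde S=(\mathbf X+ae^{\mathsf T})(\mathbf X+ae^{\mathsf T})^{\mathsf T}$. We claim that
$$\lambda_k(\tilde S)-\bar\psi(\tilde\alpha_k)\to0\quad\text{in probability}.\tag{5.7}$$
The determinant formula for a rank-two update gives
$$\frac{\det(\tilde S-z)}{\det(S'-z)}=(1+a^{\mathsf T}G\mathbf Xe)^2-z\,(a^{\mathsf T}Ga)(e^{\mathsf T}\underline Ge).$$
Put $w=-1/\underline s(z)$. By Lemma 2.1(b), for fixed $z\notin\mathbb R$ this ratio differs by $o_{\mathbb P}(1)$ from
$$Q_n(z)=1+a^{\mathsf T}(\Sigma-w)^{-1}a=\frac{\det(\tilde\Sigma-w)}{\det(\Sigma-w)}.$$

Pass to a subsequence along which $\tilde\alpha_1,\dots,\tilde\alpha_{m+1}$ converge. By interlacing, $\tilde\alpha_{m+2}\le\beta+o(1)$. Choose $\lambda_+<x_1<x_2$ different from the limits of all $\bar\psi(\alpha_j)$ and $\bar\psi(\tilde\alpha_j)$, and take the circle with diameter $[x_1,x_2]$.

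By Lemma 2.1(a), with probability tending to one both ratios are analytic and uniformly bounded near this circle. Their difference therefore tends to zero uniformly on it, in probability. Also $1/Q_n=1-a^{\mathsf T}(\tilde\Sigma-w)^{-1}a$ is bounded there. By the argument principle, with probability tending to one,
$$\#\{j:\lambda_j(\tilde S)\in\mathcal I\}-\#\{j:\lambda_j(S')\in\mathcal I\}=\#\{j:\bar\psi(\tilde\alpha_j)\in\mathcal I\}-\#\{j:\bar\psi(\alpha_j)\in\mathcal I\},$$
where $\mathcal I=(x_1,x_2)$. The two subtracted counts agree by Lemma 2.1(a). Finally, $\|\tilde S\|=O_{\mathbb P}(1)$ and $\lambda_k(\tilde S)\ge\lambda_{k+1}(S')\ge\lambda_+-o_{\mathbb P}(1)$. This proves (5.7).

**Step 2: The tilted model.** By (5.6) and continuity, we can choose $\vartheta$ with $\mathbb E_\vartheta T=\operatorname{sgn}(D_n)\log n$ and
$$\vartheta=(1+o(1))\,\frac{D_n+\operatorname{sgn}(D_n)\log n}{n\tau^2}.$$
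Then $|\xi_{\vartheta\Sigma}-\xi|\to0$. Lemma 5.1(a,c), Weyl's inequality and (5.7) give $\lambda_k-\bar\psi(\tilde\alpha_k)\to0$ in $\mathbb P_\vartheta$-probability.

The sum of the $k$ largest singular values of $\Sigma^{1/2}\mathbf Y$ is a convex $C$-Lipschitz function of $\mathbf Y$, and $\sqrt{n\lambda_k}$ is a difference of two such sums. By Lemma 5.1(b),
$$\mathbb P_\vartheta\big(|\lambda_k-\bar\psi(\tilde\alpha_k)|>\delta\big)\le e^{-cn/\log n}.\tag{5.8}$$

**Step 3: The conditioned model.** Lemma 5.1(b), applied to $\|\Sigma^{1/2}\mathbf Y\|_F=\sqrt{n\operatorname{tr}S_n}$, gives $\operatorname{Var}_\vartheta T\le C\log n$. By Chebyshev's inequality,
$$\mathbb P_\vartheta(A_n\cap\{|T|\le2\log n\})\ge\tfrac12.$$
On $A_n$ we have $\vartheta T\ge0$. Hence, by (5.6), every event $E$ satisfies
$$\mathbb P(E\mid A_n)\le2e^{2n|\vartheta|\log n}\,\mathbb E_\vartheta\big[e^{-n|\vartheta T|};E\big].$$
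Since $n|\vartheta|\log n=o(n/\log n)$, the first assertion follows from (5.8). For the second, take $E=\{|T|>3\log n\}$. ∎

### 5.3 Proof of Theorem 3.2

Take $r=1$ and $M=M_{\theta\Sigma}$. The hypotheses say that $\theta=O(n^{-1/2})$ and $\nu_3\theta\sqrt n\to0$. Thus $|\xi|\to0$, and Lemma 5.2(b) gives
$$\|M-I-\xi\xi^{\mathsf T}-\theta W\|=o(n^{-1/2}).\tag{5.9}$$
Passing to a subsequence, we may assume that $\tau\to\tau_0>0$. Define
$$L=\frac{\sqrt n}{\sigma_k}\big(\lambda_k-\psi_n(\tilde\alpha_k)-\theta c_k\big),\qquad t_i=\frac{Y_i^{\mathsf T}\Sigma Y_i-\operatorname{tr}(\Sigma M)}n,\qquad T_0=\sum_it_i.$$
By (5.6), $T-T_0$ is deterministic and bounded. Also, locally uniformly in $x$,
$$\frac d{dx}\log\mathbb E_\theta e^{x\sqrt nt_1}=\frac{\mathbb E_{\theta+x/\sqrt n}T-\mathbb E_\theta T}{\sqrt n}\to\tau_0^2x.$$
So under $\mathbb P_\theta$, $\sqrt nt_1$ converges to $N(0,\tau_0^2)$ together with all its moments.

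The proof has four steps. We find the limit of $L$ in a reference model, compute the effect of one observation, compare the tilted and reference models, and then condition.

**Step 1: The reference model.** Take observations $\Sigma^{1/2}M^{1/2}Y_i'$ with $Y_i'\sim\pi_0$. Their second moment matrix is $\Sigma^*=\Sigma^{1/2}M\Sigma^{1/2}$, the same as under $\mathbb P_\theta$.

Since $\|M-I\|\to0$, Lemma 2.1(c) applies. The variance is $\sigma_k^2+o(1)$ and the center is $\psi_n^*(\alpha_k^*)$, where stars refer to $\Sigma^*$. By (5.9) and first-order perturbation of a simple eigenvalue,
$$\alpha_k^*=\tilde\alpha_k+\theta\alpha_ku_k^{\mathsf T}Wu_k+o(n^{-1/2}).$$

For $z$ near $\alpha_k$, extend $f_z(t)=zt/(z-t)$ from a neighborhood of $[0,\beta]$ to a smooth compactly supported function. Then $\psi_n^*(z)=z+n^{-1}\operatorname{tr}f_z(\Sigma^*)+O(1/n)$. By interlacing, removing the rank-one term of (5.9) changes this by $O(1/n)$. A first-order expansion in the remaining perturbation gives
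$$\psi_n^*(z)=\psi_n(z)+\frac{\theta z^2}n\sum_{j>m}\frac{\alpha_j\,u_j^{\mathsf T}Wu_j}{(z-\alpha_j)^2}+o(n^{-1/2}).$$
Hence $\psi_n^*(\alpha_k^*)=\psi_n(\tilde\alpha_k)+\theta c_k+o(n^{-1/2})$. So $L\Rightarrow N(0,1)$ in the reference model.

**Step 2: The effect of one observation.** Call a sample *hybrid* if its observations are independent and each has either the tilted or the reference law. An event is *overwhelming* if its probability is $1-O(n^{-C})$ for every $C$, uniformly over hybrids.

By Lemma 5.1(a,c), every hybrid data matrix can be coupled to lie within $o_{\mathbb P}(\sqrt n)$ of $\Sigma^{1/2}\mathbf Y'$ in operator norm. This is uniform over hybrids, because deleting columns does not increase the norm. By Lemmas 2.1(a) and 5.1(b), for fixed $l$ and $\delta$, the event $|\lambda_l-\bar\psi(\alpha_l)|\le\delta$ is overwhelming. The same holds after one observation is removed.

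Write the hybrid sample covariance matrix as $S^\circ+xx^{\mathsf T}/n$, where $x$ is one observation. Let $(\lambda_l^\circ,v_l)$ be the eigenpairs of $S^\circ$, put $v=v_k$, and define
$$g(\lambda)=1+\frac1n\sum_{l\ne k}\frac{\langle v_l,x\rangle^2}{\lambda_l^\circ-\lambda}.$$
Then
$$\frac{\det(S^\circ+xx^{\mathsf T}/n-\lambda)}{\det(S^\circ-\lambda)}=g(\lambda)+\frac{\langle v,x\rangle^2}{n(\lambda_k^\circ-\lambda)}.\tag{5.10}$$
By (iv), Lemma 5.1(a) and Lemma 5.2(c), there is $c_0>0$ such that the following hold on an overwhelming event:

- $\|S^\circ\|\le C$, and $|\lambda_l^\circ-\lambda_k^\circ|\ge3c_0$ for $l\ne k$.
- $0\le\lambda_k-\lambda_k^\circ\le c_0$, and $\lambda_{k+1}<\lambda_k^\circ-c_0$.
- $|x|^2\asymp n$, and $|\langle v,x\rangle|\le\log n$.

On this event both matrices have exactly $k$ eigenvalues above $\lambda_k^\circ-c_0$. So (5.10) is positive at that point, and $g(\lambda_k^\circ-c_0)\ge-o(1)$. Since $g'\asymp1$ within distance $c_0$ of $\lambda_k^\circ$, we get $g\ge c$ on $[\lambda_k^\circ,\lambda_k^\circ+c_0]$. Now (5.10) gives
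$$n(\lambda_k-\lambda_k^\circ)=\langle v,x\rangle^2/g(\lambda_k)\le C\langle v,x\rangle^2.\tag{5.11}$$

Let $\mathbb E_x$ integrate over $x$ only. Put $b=\mathbb E_xg(\lambda_k^\circ)$ and $q=g(\lambda_k^\circ)-b$. The value of $b$ is the same for the two possible laws of $x$. When $S^\circ$ has the stated gap, Lemma 5.2(c) shows that all conditional moments of $\sqrt nq$ are bounded.

Let $\Omega$ be the event that $S^\circ$ has this gap and $b\ge c/2$. It depends only on $S^\circ$, and it is overwhelming. Expanding (5.11), we obtain on an overwhelming event
$$\sqrt n(\lambda_k-\lambda_k^\circ)=\Delta+O(n^{-5/4}),\qquad \Delta=\frac{\langle v,x\rangle^2}{\sqrt n}\Big(\frac1b-\frac q{b^2}\Big).\tag{5.12}$$

**Step 3: Comparison of the tilted and reference models.** We first show that, for $Y\sim\pi_{\theta\Sigma}$ or $Y\sim\pi_0$,
$$\operatorname{Cov}(\langle w,Y\rangle^2,\,Y^{\mathsf T}AY)=o(\sqrt n),\tag{5.13}$$
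uniformly over $|w|\le C$ and symmetric $A$ with $\|A\|\le C$.

Put $f(s)=w^{\mathsf T}M_{\theta\Sigma+sA/\sqrt n}\,w$ for $|s|\le1$. The covariance equals $\sqrt nf'(0)$. The second derivative of $f$ is a joint cumulant of $\langle w,Y\rangle^2$ and two copies of $Y^{\mathsf T}AY/\sqrt n$, so it is bounded by Lemma 5.2(c). Lemma 5.2(b) gives $|f(s)-f(0)|\le C(|\xi|^2+s^2+n^{-1/2})$. Taking $s=|\xi|+n^{-1/4}$ yields $|f'(0)|\le Cs\to0$. The same argument applies with $\theta=0$. This proves (5.13).

We now use Lindeberg's replacement method. A tilted observation carries its own variable $t_i$. To each reference observation, attach a variable with the same law as $t_1$, independent of everything else. For either kind of pair $(x,t)$, (5.13) gives, uniformly on $\Omega$,
$$\mathbb E_{x,t}\Delta=\frac{v^{\mathsf T}\Sigma^*v}{b\sqrt n}+o(n^{-1}),\qquad \mathbb E_{x,t}(\Delta t)=o(n^{-1}).$$
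Lemma 5.1(a,c) and $\|M-I\|\to0$ give, again for either kind,
$$\mathbb E_{x,t}\Delta^2=\frac1{nb^2}\int\langle\Sigma^{1/2}v,Y\rangle^4\,\pi_0(dY)+o(n^{-1}).$$
The third absolute moments of $\Delta$ and $t$ are $O(n^{-3/2})$.

By (5.12) and a second-order Taylor expansion, replacing one pair changes $\mathbb Ee^{isL+iuT_0}$ by $o(1/n)$, for fixed $s,u$. After $n$ replacements, $L$ and $T_0$ are independent. Step 1 now gives
$$\mathbb E_\theta e^{isL+iuT_0}\to e^{-s^2/2-\tau_0^2u^2/2}.\tag{5.14}$$

For a function $F$ of the sample, define the Efron–Stein energy $\mathcal E(F)=\sum_i\mathbb E|F-\mathbb E_iF|^2$, where $\mathbb E_i$ integrates out the $i$-th observation. The conditional mean $\mathbb E_iF$ is the best $L^2$ approximation of $F$ by a function of the other observations. Hence (5.11) gives, under $\mathbb P_\theta$,
$$\mathcal E(e^{isL})=O(1).\tag{5.15}$$

**Step 4: From tilting to conditioning.** Conditioning confines $T_0$ to a window of width of order $1/|D_n|$, so the weak limit (5.14) is not enough. The energy bound closes this gap.

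**Lemma 5.3.** *Let $Y_1,\dots,Y_n$ be i.i.d., with a law that may depend on $n$. Let $t_i=t(Y_i)$ be centered, with $\sqrt nt_1\Rightarrow N(0,\tau_0^2)$, $\tau_0>0$, and $\mathbb E|\sqrt nt_1|^3=O(1)$. Put $T_0=\sum_it_i$. Let $F$ be a uniformly bounded function of the sample such that*
$$\mathcal E(F)=O(1),\qquad \mathbb E[(F-\mathbb EF)e^{iuT_0}]\to0\quad\text{for every }u\in\mathbb R.$$
*Let $f(x)=e^{-x}1_{\{x\ge0\}}$, $x_n=O(1)$, $\kappa\to\infty$ and $\kappa=O(\sqrt n)$. Then*
$$\frac{\mathbb E[Ff(\kappa(T_0-x_n))]}{\mathbb Ef(\kappa(T_0-x_n))}-\mathbb EF\to0.$$

*Proof.* Assume that $\mathbb EF=0$, and let $\varphi(u)=\mathbb Ee^{iut_1}$. For each fixed $C$ and large $n$,
$$|\varphi(u)|\le e^{-\tau_0^2u^2/(4n)},\qquad |u|\le C\sqrt n.\tag{5.16}$$
This follows from Taylor's formula when $u/\sqrt n$ is small, and from locally uniform convergence of characteristic functions otherwise.

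For a function $g$, write $g^\sharp=\kappa g(\kappa(T_0-x_n))$. If $g$ is continuous and integrable, with compactly supported Fourier transform $\hat g$, then
$$g^\sharp=\frac1{2\pi}\int\hat g(u/\kappa)e^{iu(T_0-x_n)}\,du.$$
By (5.16) and dominated convergence, $\mathbb Eg^\sharp=p_0(x_n)\int g+o(1)$, where $p_0$ is the $N(0,\tau_0^2)$ density.

For every $\delta>0$ there are functions $f_-\le f\le f_+$ of this kind with $\int(f_+-f_-)\le\delta$ (Graham and Vaaler, 1981). Hence $\liminf\mathbb Ef^\sharp>0$ and $\limsup\mathbb E|f_+^\sharp-f^\sharp|\le C\delta$. It remains to prove that $\mathbb E[Ff_+^\sharp]\to0$ for fixed $\delta$.

Write $f_+^\sharp=\int\omega(u)e^{iuT_0}du$, where $\omega$ is uniformly bounded and supported in $|u|\le C\sqrt n$. For fixed $V$, the frequencies $|u|\le V$ contribute $o(1)$ by hypothesis and dominated convergence. Let
$$\Psi=\int_{|u|>V}\omega(u)e^{iuT_0}\,du.$$
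Let $F_l$ and $\Psi_l$ be the components of degree $l$ in the Hoeffding decompositions of $F$ and $\Psi$. Since $\sum_ll\,\mathbb E|F_l|^2=\mathcal E(F)$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[F\Psi]|^2\le C\sum_l\frac{\mathbb E|\Psi_l|^2}{l+1}=C\int_0^1\sum_l\rho^l\,\mathbb E|\Psi_l|^2\,d\rho.$$

Let $\Psi^\rho$ be $\Psi$ evaluated after each observation is independently resampled with probability $1-\rho$. The last sum is $\mathbb E[\Psi\overline{\Psi^\rho}]$, which equals
$$\iint_{|u|,|v|>V}\omega(u)\overline{\omega(v)}\,\big\{\rho\varphi(u-v)+(1-\rho)\varphi(u)\overline{\varphi(v)}\big\}^n\,du\,dv.$$
On the relevant range, (5.16) gives $|\varphi(u)|\le1-cu^2/n$. The modulus of the $n$-th power is therefore at most
$$e^{-c\rho(u-v)^2-c(1-\rho)(u^2+v^2)/2}\le e^{-c(u-v)^2/8-c(1-\rho)u^2/4}.$$
Integrating over $v$, then $\rho$, then $|u|>V$ gives $|\mathbb E[F\Psi]|^2\le C/V$. Let $n\to\infty$ and then $V\to\infty$. ∎

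By (5.6), the density of $\mathbb P(\cdot\mid A_n)$ with respect to $\mathbb P_\theta$ is proportional to $f(n\theta T)$. Apply Lemma 5.3 under $\mathbb P_\theta$, with $F=e^{isL}$ and $\kappa=n|\theta|=|D_n|/\tau^2$. If $D_n<0$, first replace $t_i$ by $-t_i$. The hypotheses follow from (5.14) and (5.15). We conclude that $\mathbb E(e^{isL}\mid A_n)\to e^{-s^2/2}$. ∎

### 5.4 Proof of Corollary 3.1

Since $|\xi|\to0$, the eigenvalue equation for the rank-one perturbation (3.1) gives
$$\tilde\alpha_k-\alpha_k=\frac{\alpha_k\langle u_k,\xi\rangle^2}{1+\sum_{j\ne k}\alpha_j\langle u_j,\xi\rangle^2/(\alpha_j-\tilde\alpha_k)}=(1+o(1))\,\alpha_k\langle u_k,\xi\rangle^2.$$
Substituting $\xi=\nu_3\theta d$ in Theorem 3.2 proves (3.2). The limit law is unchanged exactly when (3.2) tends to zero.

If $\nu_3\ne0$, then $D_n=o(\sqrt n)$ by hypothesis. The first term of (3.2) then tends to zero, and the second gives the stated condition.

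If $\nu_3=0$, it remains to show that $c_1$ is bounded away from zero. Put $e_j=u_j^{\mathsf T}(\operatorname{diag}\Sigma)u_j$. Then
$$c_1=2\alpha_1^2+(\nu_4-3)\Big\{\alpha_1\psi'(\alpha_1)e_1+\frac{\alpha_1^2}n\sum_{j>m}\frac{\alpha_je_j}{(\alpha_1-\alpha_j)^2}\Big\}+o(1).$$
By two applications of Schur's theorem, $(e_j)$ is majorized by $(\alpha_j)$. In particular $e_1\le\alpha_1$. Since $t/(\alpha_1-t)^2$ is increasing on $(0,\alpha_1)$, summation by parts gives
$$\sum_{j>m}\frac{\alpha_je_j}{(\alpha_1-\alpha_j)^2}\le\sum_{j>m}\frac{\alpha_j^2}{(\alpha_1-\alpha_j)^2}+O(1).$$
The expression in braces therefore lies between $0$ and $\alpha_1^2+o(1)$. Hence $c_1\ge\min(2,\nu_4-1)\,\alpha_1^2+o(1)$. ∎
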